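# How Far Memory Can Cool Optimization: A Sharp Limit for Scale-Invariant Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow momentum enlarges the norm of scale-invariant weights and thereby anneals training (Graldi et al., 2026a). We ask how far this effect can go. Momentum and decoupled weight decay make the weights an average of past gradients, and we fix the mean age $\tau$ of that average. For every nonnegative memory kernel and every scale-invariant loss, we prove that the squared mean of the equilibrium weights is at most $2\sqrt n\exp(n)$ times their variance. Here $n=\frac\pi2\sqrt{\rho\tau}$, and $\rho$ is the signal-to-noise ratio of the gradient fluctuations. Near a nondegenerate minimum with noise power $\sigma_0^2$, the mean squared gradient is at least $(4/\pi^2-o(1))\,\sigma_0^2\log^2\tau/\tau$. An explicit kernel attains both $\pi/2$ and $4/\pi^2$ at a stable equilibrium of the nonlinear dynamics. Buffers in parallel, as in AdEMAMix, cannot go below order $\tau^{-2/3}$, whereas about $\log_2\tau$ buffers in series come within a factor $2.6$ of the optimum.

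## 1 Introduction

The norm of a scale-invariant weight vector does not affect the loss, but it sets the angular step size. Graldi et al. (2026a) show that the slow buffer of AdEMAMix (Pagliardini et al., 2025) inflates this norm, and they attribute much of the optimizer's advantage to the resulting cooling. Their theory gives the norm produced by any memory kernel when its inputs are uncorrelated.

If two timescales cool training, a better kernel might cool it further. The comparison needs a budget, since one can always cool by weakening weight decay and storing older gradients. We charge each optimizer for the mean age of the gradients in its weights.

> *Among all memories of a given mean age, which one holds the weights closest to a minimizer, and how close is that?*

Uncorrelated inputs cannot hold the weights near any direction, so we allow arbitrary temporal correlations. Our lower bound uses only that gradients are orthogonal to the weights and contain fresh noise. It is nevertheless attained, including its leading constant.

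**Our Contributions.**

- **A limit for every loss.** We give a non-asymptotic bound on how concentrated the equilibrium weights can be. It holds for all nonnegative kernels and in every dimension (Theorem 4.4).
- **The optimal noise floor.** Near a nondegenerate minimum, the best possible floor is $(4/\pi^2+o(1))\,\sigma_0^2\log^2\tau/\tau$ (Corollary 4.6 and Theorem 5.1).
- **Serial versus parallel memory.** Every kernel that decreases with age is polynomially worse than the optimum. A short chain of moving averages is optimal up to a constant.

Related work is reviewed in App. A.

## 2 Background: Memory Kernels and Scale-Invariant Equilibria

### 2.1 The Age of the Weights

We use the memory model of Graldi et al. (2026a) with constant hyperparameters:

$$x_{t+1}=\delta x_t-\eta\sum_{k\ge0}e_k\,a_{t-k},\qquad 0<\delta<1. \tag{2.1}$$

Here $a_t\in\mathbb R^d$ is a raw or normalized stochastic gradient, and $\delta$ is the weight-decay factor. Throughout, the kernel $e$ is nonnegative and nonzero, with $\sum_k ke_k<\infty$. Put $E(z)=\sum_ke_kz^k$.

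**Definition 2.1 (Age Distribution and Mean Age).** Define a probability distribution $(p_k)_{k\ge1}$ and its mean by

$$G(z)=\sum_{k\ge1}p_kz^k=\frac{(1-\delta)z}{1-\delta z}\,\frac{E(z)}{E(1)},\qquad \tau=G'(1)=\frac1{1-\delta}+\frac{E'(1)}{E(1)}.$$

We choose the unit of length for $x$ so that $\eta E(1)=1-\delta$. Unrolling (2.1) over an infinite past then gives

$$x_t=-\sum_{k\ge1}p_k\,a_{t-k}. \tag{2.2}$$

Thus $\tau$ is the weight-decay timescale plus the mean lag of the memory. In the matched pretraining runs of Graldi et al. (2026a), it is about $12{,}500$ for AdamW and $21{,}700$ for AdEMAMix at its final settings.

### 2.2 Equilibria under Scale Invariance

The gradient of a scale-invariant loss is orthogonal to the weights. This is the only property of the loss that enters the next definition. We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Definition 2.2 (Equilibrium).** Let $(a_t)_{t\in\mathbb Z}$ be square integrable and adapted to a filtration $(\mathcal F_t)$, and let $\mu_t=\mathbb E[a_t\mid\mathcal F_{t-1}]$. The process is an *equilibrium* if:

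1. $(a_t,\mu_t)$ is stationary;
2. the noise power $\sigma^2=\mathbb E\|a_t-\mu_t\|^2$ is positive;
3. the weights (2.2) satisfy $\langle a_t,x_t\rangle=0$.

Its *coherence* and *signal-to-noise ratio* are

$$\kappa=\frac{\|\mathbb Ex_t\|^2}{\operatorname{Var}x_t},\qquad \rho=\frac{\operatorname{Var}\mu_t}{\sigma^2}.$$

A cold equilibrium has large $\kappa$. For unbiased gradients, $\mu_t$ is the population gradient. A fixed positive definite preconditioner $M$ is also covered, because $M^{-1}\nabla L(x)$ is orthogonal to $x$ in the inner product defined by $M$.

## 3 The Puzzle

Suppose the centered inputs of an equilibrium are uncorrelated across steps. Then (2.2) gives

$$0=\mathbb E\langle a_t,x_t\rangle=-\|\mathbb Ea_t\|^2.$$

Hence $\kappa=0$ for every kernel. The weights may rotate slowly, but they prefer no direction. To stay near a minimizer, later gradients must cancel earlier noise.

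The attainable accuracy is not evident. Without momentum, the equilibrium angular step is about $\sqrt{2/\tau}$ (Wan et al., 2021), which corresponds to a squared error of order $\tau^{-1/2}$ in a quadratic well. An average of $\tau$ samples has squared error of order $1/\tau$. *Can memory close this gap?*

## 4 The Limit of Memory-Induced Cooling

### 4.1 Holding a Direction Requires Gradient Signal

Tangency ties the fluctuations of the weights to those of the gradient.

**Lemma 4.1 (Tangency Inequality).** Every equilibrium satisfies $\kappa^2\operatorname{Var}x_t\le\operatorname{Var}\mu_t$.

Keeping the weights this still has a cost, which a classical prediction bound quantifies. Let $m$ be the uniform probability measure on the unit circle, and set

$$J_\Lambda=\int\log\bigl(1+\Lambda|G|^2\bigr)\,dm.$$

**Lemma 4.2 (Cost of Cancelling Noise).** Under conditions 1 and 2 of Definition 2.2, for every $\Lambda>0$,

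$$\operatorname{Var}\mu_t+\Lambda\operatorname{Var}x_t\ \ge\ \sigma^2\bigl(\exp(J_\Lambda)-1\bigr).$$

Both lemmas are proved in App. B.1.

### 4.2 Young Weights Admit a Wide Band of Noise

The cost $J_\Lambda$ is small only if $G$ strongly attenuates most frequencies. A causal average needs a long delay to do so.

**Lemma 4.3 (Attenuation Requires Age).**

(a) For every $\ell>0$ and $\Lambda=\exp(2\ell)$, we have $\tau\bigl(\exp(J_\Lambda)-1\bigr)\ge4\ell^2/\pi^2$.

(b) If $e$ is nonincreasing, $\Lambda>0$ and $J_\Lambda\le1/4$, then $\sqrt\Lambda\le3(1+2\tau J_\Lambda)^2$.

Part (a) contains two factors of $\ell$. One arises because the noise must be cancelled to logarithmic depth $\ell$. The other arises because this must be done on a band of width about $\ell/\tau$. The proof is in App. B.2.

### 4.3 Coherence and the Noise Floor

**Theorem 4.4 (Cooling Limit).** Every equilibrium of every nonnegative kernel satisfies

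$$\kappa\le2\sqrt n\,\exp(n),\qquad n=\frac\pi2\sqrt{\rho\tau}.$$

If the kernel is nonincreasing and $\rho\le1/8$, then also $\kappa\le3(1+4\rho\tau)^2$.

The second bound covers every nonnegative combination of exponential moving averages (EMAs), however many there are. In particular, it covers the AdEMAMix kernel.

Near a minimum, cooling reduces the gradient signal on which it depends. This produces a floor.

**Definition 4.5 (Localized Equilibrium).** Let $v$ be a unit vector and $\theta_t=\angle(x_t,v)$. An equilibrium is *$C$-localized at $v$* if, almost surely,

$$0<\|x_t\|\le C\,\mathbb E\langle x_t,v\rangle,\qquad \sin\theta_t\le C\|\mu_t\|.$$

We write $\sigma_\perp^2$ for the power of the noise component orthogonal to $v$.

The first condition allows the radius to fluctuate by a constant factor. The second holds for spherical gradients near a nondegenerate minimum $v$.

**Corollary 4.6 (Noise Floor).** Fix $C,\sigma_0>0$. Uniformly over kernels, dimensions and $C$-localized equilibria with $\sigma_\perp\ge\sigma_0$,

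$$\mathbb E\|\mu_t\|^2\ \ge\ \Bigl(\frac4{\pi^2}-o(1)\Bigr)\frac{\sigma_0^2\log^2\tau}{\tau}\qquad(\tau\to\infty).$$

For nonincreasing kernels, $\mathbb E\|\mu_t\|^2=\Omega(\tau^{-2/3})$.

App. B.3 proves both results.

> **Takeaway.** No nonnegative memory reaches the averaging rate $1/\tau$ at a localized equilibrium. To come close, it must weight some older gradients more heavily than newer ones.

## 5 Memories That Reach the Limit

### 5.1 A Tangent-Noise Walk with a Signal

We add a signal to the tangent-noise walk of Graldi et al. (2026a). Given a unit vector $v$ and samples $b_t=v+\xi_t$, take the loss $1-\langle b_t,x\rangle/\|x\|$. The input is its spherical gradient,

$$a_t=\gamma_tx_t-b_t,\qquad \gamma_t=\frac{\langle b_t,x_t\rangle}{\|x_t\|^2}. \tag{5.1}$$

We consider two kinds of noise.

- *Gaussian:* the $\xi_t$ are independent with law $\mathcal N(0,\sigma_0^2I/d)$.
- *Cyclic:* $\xi_t/\sigma_0$ cycles through an orthonormal basis of $v^\perp$, with a uniformly random offset and independent fair signs.

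In both cases the gradient is conditionally unbiased, and $\|\mu_t\|=\sin\theta_t$.

### 5.2 An Optimal Kernel and a Chain of Buffers

For a large parameter $N$, choose a function $\Psi$ on $\operatorname{Re}w>0$ and a shift $c$ from the table. For the chain, $N$ is an integer.

| Family | $\Psi(w)$ | $c$ | Constant $c_\star$ |
|---|---|---|---|
| Optimal | $\exp(N\operatorname{arccot}w)\,(1+4/w)^3$ | $N^{-1/2}$ | $4/\pi^2\approx0.41$ |
| Chain | $(1+1/w)^N$ | $1$ | $1/(2\log^22)\approx1.04$ |

Given a rate $\nu>0$, set

$$H(z)=\frac{\Psi\bigl(c+(1-z)/\nu\bigr)}{\Psi(c)},\qquad \varepsilon=H(0),\qquad G=\frac{H-\varepsilon}{1-\varepsilon},\qquad \delta=\frac1{1+c\nu}. \tag{5.2}$$

The kernel is $e_k=p_{k+1}-\delta p_k$, with $p_0=0$ and $\eta=1$.

The chain has a short implementation. Put $u^{(0)}_t=a_t$ and, for $1\le j<N$,

$$m^{(j)}_t=\delta m^{(j)}_{t-1}+(1-\delta)u^{(j-1)}_t,\qquad u^{(j)}_t=\frac{u^{(j-1)}_t+m^{(j)}_t}{2-\delta}. \tag{5.3}$$

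The update is a constant multiple of $\sum_{j<N}u^{(j)}_t$. Each stage adds a slow average to its input, as AdEMAMix does, and passes the result to the next stage.

To reach the cold state we use a *radial warm-up*. For finitely many initial steps, we replace $\gamma_t$ in (5.1) by $\gamma=(1-\varepsilon)/\varepsilon$. This adds to the gradient a multiple of $x_t$ that is computable from the sample loss and the norm. Afterwards the optimizer runs unmodified.

**Theorem 5.1 (The Limit Is Attained).** Fix $\sigma_0>0$ and either family. For every large $N$ there is a rate $\nu$ for which the kernel is nonnegative and, as $N\to\infty$,

$$\tau\to\infty,\qquad \varepsilon\sim c_\star\,\frac{\sigma_0^2\log^2\tau}{\tau}.$$

In every dimension $d\ge d_0(N,\sigma_0)$, the dynamics (2.1), (5.1) have the following properties.

(a) With cyclic noise there is a $2$-localized equilibrium with $|\sin^2\theta_t-\varepsilon|\le\varepsilon^2$ for all $t$, and $\sigma_\perp\sim\sigma_0$. For the optimal family, $\log\kappa\sim\frac\pi2\sqrt{\rho\tau}$.

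(b) With cyclic noise, start from any $x_0$ and empty buffers. After a sufficiently long radial warm-up, the distance to this equilibrium trajectory tends to zero.

(c) With Gaussian noise, the same warm-up gives $|\sin^2\theta_t-\varepsilon|\le\varepsilon^2$ at every subsequent step up to $\exp(c_1d)$, with probability at least $1-\exp(-c_1d)$. Here $c_1=c_1(N,\sigma_0)>0$.

The proof is in App. C. Part (a) shows that neither $\pi/2$ in Theorem 4.4 nor $4/\pi^2$ in Corollary 4.6 can be improved. The optimal family realizes every large mean age up to a factor $1+o(1)$. The chain uses $N-1\sim\log_2\tau$ buffers.

> **Takeaway.** At equal mean age, logarithmically many buffers in series cool polynomially further than any number of buffers in parallel.

## 6 Conclusion

Memory can lower the noise floor of scale-invariant training to $(4/\pi^2+o(1))\,\sigma_0^2\log^2\tau/\tau$, and no nonnegative kernel does better. The obstruction comes from tangency, causality and fresh noise, so it does not depend on a model of gradient correlations.

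The lower bounds concern equilibria with constant hyperparameters and a free radius. They do not cover schedules, radius constraints or a fluctuating Adam divisor. The construction is asymptotic and uses a warm-up and a large dimension. With Gaussian noise we prove exponentially long persistence rather than stationarity. We have not tested serial memory in network training.

## A Related Work

**Memory and the Parameter Norm.** The closest work is Graldi et al. (2026a), from which we take the kernel model and the tangent-noise testbed. Their radius identity allows correlated updates, while their kernel comparisons assume uncorrelated input fluctuations. Kosson et al. (2024), Wen et al. (2026) and Zhu et al. (2026, Prop. E.1) compute equilibrium norms in similar random-walk models. These works evaluate given kernels. We optimize over kernels and let the loss generate the correlations. Parallel buffers appear in Lucas et al. (2019). Pagliardini et al. (2025) also discuss nested EMAs, but set them aside because they weaken recent gradients.

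**Equilibria and Noise Floors.** Li and Arora (2020) and Wan et al. (2021) derive the equilibrium step of momentum SGD from tangency. Li and Arora also prove non-convergence at angular scale $\tau^{-1/2}$ in an example without momentum. Itin (2026) couples the radius to harmonic fluctuations for a single buffer. Our age budget extends the weight-decay timescale of Wang and Aitchison (2025). Graldi et al. (2026b) optimize prescribed finite-horizon schedules, a setting outside our bounds.

**Feedback Limits and Positivity.** Lemma 4.2 is the spectral-factorization argument of linear regulation (Whittle, 1963). It is closely related to the sensitivity integral of Bode (1945) and its extension by Martins and Dahleh (2008). The first step of Lemma 4.3 is a standard angular-derivative estimate (Ahern and Clark, 1974). The factor $\exp(N\operatorname{arccot}w)$ is the minimum-phase filter with a step-shaped gain, in the tradition of Bode's loop shaping. The idea that positivity of coefficients costs little on an exponential scale comes from Bergweiler and Eremenko (2013). Our positivity proof uses Sonin's energy and the arch comparison of Sturm and Makai (1952).

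## B Proofs for the Cooling Limit

### B.1 Tangency and Prediction

*Proof of Lemma 4.1.* By (2.2), $x_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E\mu_t=-\mathbb Ex_t$. Therefore

$$0=\mathbb E\langle a_t,x_t\rangle=\mathbb E\langle\mu_t,x_t\rangle=-\|\mathbb Ex_t\|^2+\mathbb E\langle\mu_t-\mathbb E\mu_t,\,x_t-\mathbb Ex_t\rangle.$$

Cauchy–Schwarz gives $\kappa\operatorname{Var}x_t\le(\operatorname{Var}\mu_t\operatorname{Var}x_t)^{1/2}$. Finally, $\operatorname{Var}x_t\ge p_k^2\sigma^2>0$ for the first $k$ with $p_k>0$. ∎

*Proof of Lemma 4.2.* Let $\Sigma$ be the spectral measure of $\tilde a_t=a_t-\mathbb Ea_t$, so that $\mathbb E\langle\tilde a_t,\tilde a_{t-k}\rangle=\int z^k\,d\Sigma$. By the Wiener–Lévy theorem, $\log(1+\Lambda|G|^2)$ has absolutely summable Fourier coefficients $l_k$. They are real and even, and $l_0=J_\Lambda$.

The series $W(z)=\exp\bigl(l_0/2+\sum_{k\ge1}l_kz^k\bigr)$ has real, absolutely summable coefficients. It satisfies $W_0^2=\exp(J_\Lambda)$, and $|W|^2=1+\Lambda|G|^2$ on the circle. Hence

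$$\operatorname{Var}a_t+\Lambda\operatorname{Var}x_t=\int|W|^2d\Sigma=\mathbb E\Bigl\|\sum_{k\ge0}W_k\tilde a_{t-k}\Bigr\|^2\ge W_0^2\sigma^2.$$

The inequality holds because the sum equals $W_0(a_t-\mu_t)$ plus an $\mathcal F_{t-1}$-measurable vector. Now use $\operatorname{Var}a_t=\sigma^2+\operatorname{Var}\mu_t$. ∎

### B.2 The Age of a Filter

*Proof of Lemma 4.3.*

*Step 1 (age bounds attenuation).* Since $\log|G|$ is subharmonic, for $0<r<1$,

$$\frac{-\log G(r)}{1-r}\ \ge\ \int\frac{1+r}{|z-r|^2}\log\frac1{|G(z)|}\,dm.$$

The integrand is nonnegative because $|G|\le1$. Letting $r\uparrow1$ and applying Fatou's lemma gives

$$\tau\ge\int\frac2{|1-z|^2}\log\frac1{|G|}\,dm.$$

*Step 2 (level sets).* For $0<u<\ell$, let $2\phi(u)\in(0,2\pi]$ be the length of the subset of the circle where $\log(1/|G|)\le u$. The integral of $2/|1-z|^2$ over the complement is smallest when that subset is an arc centered at $1$. It then equals $\pi^{-1}\cot(\phi(u)/2)$. Integrating over levels gives

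$$\tau\ge\frac1\pi\int_0^\ell\cot\frac{\phi(u)}2\,du,\qquad J_\Lambda\ge2\int\Bigl(\ell-\log\frac1{|G|}\Bigr)_+dm=\frac2\pi\int_0^\ell\phi(u)\,du.$$

*Step 3 (part (a)).* On $(0,\pi/2]$ we have $\cot x\ge(\cos x)/x\ge1/x-x/2$. The function $2/\phi-\phi/4$ is convex and decreasing, and the average of $\phi$ is at most $\pi J_\Lambda/(2\ell)$. Jensen's inequality yields

$$\tau\ge\frac{4\ell^2}{\pi^2J_\Lambda}-\frac{J_\Lambda}8.$$

Since $\tau\ge1$, it follows that $4\ell^2/\pi^2\le\tau J_\Lambda+J_\Lambda^2/8\le\tau(\exp(J_\Lambda)-1)$.

*Step 4 (part (b)).* Put $s=2J_\Lambda\le1/2$ and $r=1-s$. A normalized nonincreasing kernel is a mixture of uniform laws on $\{0,\dots,j\}$. In this mixture $j$ has mean $2\bar k$, where $\bar k=E'(1)/E(1)$. The inequality $r^j(1+js)\le1$ is equivalent to

$$\frac{1-r^{j+1}}{(j+1)s}\ge\frac1{1+js}.$$

Jensen's inequality therefore gives $E(r)/E(1)\ge1/(1+2\bar ks)$. By the arithmetic–geometric mean inequality,

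$$G(r)\ge\frac r{\bigl(1+s/(1-\delta)\bigr)(1+2\bar ks)}\ge\frac1{2(1+\tau s)^2}.$$

The function $\log(1+\Lambda|G|^2)$ is nonnegative and subharmonic, and the Poisson kernel at $r$ is at most $2/s$. Thus $\log(1+\Lambda G(r)^2)\le2J_\Lambda/s=1$. This gives $\sqrt\Lambda\,G(r)\le3/2$, and the claim follows. ∎

### B.3 The Limit and the Floor

*Proof of Theorem 4.4.* Assume $\kappa>0$, so that $n>0$ by Lemma 4.1. Lemmas 4.1 and 4.2 give

$$\rho\,(1+\Lambda/\kappa^2)\ge\exp(J_\Lambda)-1. \tag{B.1}$$

With Lemma 4.3(a), this becomes $n^2\bigl(1+\exp(2\ell)/\kappa^2\bigr)\ge\ell^2$. Take $\ell=n+\frac12$. Then $\ell^2-n^2\ge n$, so $\kappa^2\le n\exp(2n+1)$, which proves the first bound.

For the second, take $\Lambda=\kappa^2$ in (B.1). Then $J_\Lambda\le2\rho\le1/4$, and Lemma 4.3(b) applies. ∎

*Proof of Corollary 4.6.* Write $\mathcal E=\mathbb E\|\mu_t\|^2$. Since $\mu_t\perp x_t$,

$$|\langle\mu_t,v\rangle|\le\|\mu_t\|\sin\theta_t\le C\|\mu_t\|^2.$$

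Hence $0<\mathbb E\langle x_t,v\rangle=-\mathbb E\langle\mu_t,v\rangle\le C\mathcal E$. The component of $x_t$ orthogonal to $v$ thus has norm $\|x_t\|\sin\theta_t\le C^3\mathcal E\|\mu_t\|$.

Lemma 4.2 does not require tangency, so it applies to the inputs projected onto $v^\perp$. It gives

$$\mathcal E\,(1+C^6\Lambda\mathcal E^2)\ge\sigma_0^2\bigl(\exp(J_\Lambda)-1\bigr).$$

For the first claim we may assume $\mathcal E\le\log^3\tau/\tau$. Choose $\ell=\log\tau-4\log\log\tau$. Then $\Lambda\mathcal E^2\le\log^{-2}\tau$, and Lemma 4.3(a) gives the result.

For the second claim choose $\Lambda=\mathcal E^{-2}$, so that $J_\Lambda=O(\mathcal E)$. Either $\mathcal E$ exceeds a positive constant, or Lemma 4.3(b) gives $1/\mathcal E\le3(1+O(\tau\mathcal E))^2$. In both cases $\mathcal E=\Omega(\tau^{-2/3})$. ∎

## C Proofs for the Attaining Memories

### C.1 Nonnegativity of the Kernels

We use the branch $\operatorname{arccot}w=\frac1{2i}\log\frac{w+i}{w-i}$ that vanishes at infinity. Its real part is positive on $\operatorname{Re}w>0$. In both families, therefore, $|\Psi|\ge1$ on that half-plane.

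**Lemma C.1 (Monotone Density).** For $N\ge1$ and $\operatorname{Re}w>0$, we have $\Psi(w)=1+\int_0^\infty\exp(-wt)h(t)\,dt$, with $h$ positive and nondecreasing.

*Proof.* For the chain, $h(t)=\sum_{j=1}^N\binom Njt^{j-1}/(j-1)!$. It remains to treat the optimal family.

*Step 1 (a differential equation).* Let $\Phi(w)=\exp(N\operatorname{arccot}w)$. Expanding in $1/w$ shows that, for large $w$, $\Phi-1$ is the Laplace transform of an entire function $P$ of exponential type, with $P(0)=N$. For $Y(t)=tP(t)$, the identity $(1+w^2)\Phi'=-N\Phi$ becomes

$$Y''+qY=0,\qquad q(t)=1-N/t,\qquad Y(0)=0,\quad Y'(0)=N.$$

Put $I(t)=1+\int_0^tP$, whose transform is $\Phi/w$. Multiplying $\Phi$ by $(1+4/w)^3$ gives a density $h$ with

$$h(0)=N+12,\qquad h'=P'+12P+48I+64\int_0^tI.$$

*Step 2 ($I\ge1$).* Let $s$ be a zero at which $Y$ turns negative. Put $f(u)=-Y(s+u)$ and $g(u)=Y(s-u)$. Both vanish at $0$, with the same positive slope. While both are positive,

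$$(f'g-fg')'=-\bigl(q(s+u)-q(s-u)\bigr)fg\le0.$$

Thus $f/g$ decreases from $1$. So $f\le g$, and $f$ vanishes no later than $g$. Since $1/t$ is decreasing, each negative arch of $P$ has area at most that of the preceding positive arch. Hence $I\ge1$.

*Step 3 (up to the first maximum).* On $[0,N]$, the function $Y$ is increasing and convex, so $P,P'\ge0$. Since $q\to1$, $Y$ oscillates, and $Y'$ has a first zero $t_0>N$. On $[N,t_0]$ we have $P\ge0$ and $P'=(Y'-P)/t\ge-P$. Therefore $h'\ge0$ on $[0,t_0]$.

*Step 4 (after the first maximum).* Let $M=Y(t_0)$. For $t\ge t_0$,

$$\bigl(Y^2+Y'^2/q\bigr)'=-q'Y'^2/q^2\le0.$$

Thus $|Y|,|Y'|\le M$ there, and $P'+12P\ge-14M/t_0$.

On $[t_0-1,t_0]$ we have $Y''\ge-M$, and hence $Y\ge M/2$. For $t\ge t_0$ this gives

$$64\int_0^tI\ \ge\ 64\int_{t_0-1}^{t_0}(t_0-u)P(u)\,du\ \ge\ \frac{16M}{t_0}.$$

So $h'\ge0$ everywhere. As $P$ is bounded, $h$ grows polynomially. The transform identity therefore extends analytically to $\operatorname{Re}w>0$. ∎

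Write $w(z)=c+(1-z)/\nu=(1-\delta z)/(\delta\nu)$. Then $H$ is analytic and zero-free on $|z|<1/\delta$. For $k\ge1$, Lemma C.1 gives its coefficients as

$$H_k=\frac{\nu\,\delta^{k+1}}{\Psi(c)}\;\mathbb E\,h(\delta\nu\,\Gamma_{k+1}),$$

where $\Gamma_{k+1}$ is a sum of $k+1$ independent unit exponentials. The expectation is positive and nondecreasing in $k$. Hence $p$ is a probability distribution and $e_k=p_{k+1}-\delta p_k\ge0$.

For the chain, $Q(z)=1/w(z)=(1-\delta)/(1-\delta z)$ is an EMA, and $Q-Q(0)=\delta zQ$. Factoring $(1+Q)^N-(2-\delta)^N$ shows that $E$ is proportional to $\sum_{j<N}\bigl((1+Q)/(2-\delta)\bigr)^j$. This is the implementation (5.3).

### C.2 Radial Balance and Stability

Define

$$S=\frac\varepsilon H=\frac1{1+\gamma G},\qquad T=1-S,\qquad B=\int|T|^2dm,$$

$$V(z)=\frac1B\int S(z\zeta)\,|T(\zeta)|^2\,dm(\zeta).$$

Note that $T(0)=0$ and $T(1)=1-\varepsilon$. If $\gamma_t$ is held at $\gamma$, then $T$ is the filter from $b$ to $\gamma x$. The next lemma provides the two conditions under which the free dynamics keep $\gamma_t$ near $\gamma$.

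**Lemma C.2 (A Balanced, Stable Rate).** For every large $N$ there is $\nu\in(0,N^{-2}]$ such that

$$\sigma_0^2B=\varepsilon(1-\varepsilon) \tag{C.1}$$

and $D=(1-2\varepsilon)S+2\varepsilon V$ has no zero in $|z|\le1$. For this rate, $\tau\to\infty$ and $\varepsilon\sim c_\star\sigma_0^2\log^2\tau/\tau$. In the optimal family, $\log\gamma\sim\frac\pi2\sqrt{B\tau}$.

*Proof.* The estimates in Steps 1 and 3 are uniform in $0<\nu\le N^{-2}$. Let $N'=N+12$ for the optimal family and $N'=N$ for the chain. For $|w|\ge8$, the explicit formulas give

$$\log\Psi(w)=\frac{N'}w+O\Bigl(\frac N{|w|^2}\Bigr),\qquad \frac{\Psi'(w)}{\Psi(w)}=O\Bigl(\frac N{|w|^2}\Bigr),\qquad \frac{|\Psi(w)|}{\Psi(c)}=o(1). \tag{C.2}$$

In particular, $\log\Psi(w(0))=N'\nu+O(N\nu^2)\to0$, so $\varepsilon\sim1/\Psi(c)$. On the closed disc we have $|w(z)|\ge|1-z|/\nu$ and $|H|\le1$. Since $S(z)=\Psi(w(0))/\Psi(w(z))$ and $|\Psi|\ge1$, we also have $|S|\le2$ and $|T|\le3$.

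*Step 1 (the value of $B$).* Suppose $|z|=1$ and $|1-z|\ge\sqrt N\nu$. Then

$$\frac1{w(z)}=\frac\nu{1-z}+O\Bigl(\frac{\nu^2}{|1-z|^2}\Bigr),\qquad \operatorname{Re}\frac1{1-z}=\frac12.$$

By (C.2), $\log|S|^2=N'\nu+O(N\nu^2/|1-z|^2)$, and this error term is bounded. The remaining arc has measure $O(\sqrt N\nu)$. With $A=\exp(N'\nu)$, integration gives

$$\int\bigl||S|^2-A\bigr|\,dm=O(\sqrt N\nu),\qquad B=\int|S|^2dm-1\sim N\nu. \tag{C.3}$$

*Step 2 (balance and asymptotics).* At $\nu=N^{-2}$, the left side of (C.1) is of order $1/N$, while the right side is exponentially small. As $\nu\to0$ at fixed $N$, we have $B\to0$ and $\varepsilon\to1/\Psi(c)\in(0,1)$. By continuity, (C.1) has a solution. It satisfies $\varepsilon\sim\sigma_0^2N\nu$.

The mean age is determined by $(1-\varepsilon)\tau=-\Psi'(c)/(\nu\Psi(c))$. For the optimal family,

$$(1-\varepsilon)\tau=\frac1\nu\Bigl(\frac N{1+c^2}+\frac{12}{c(c+4)}\Bigr)\sim\frac N\nu,\qquad \log\Psi(c)=\frac\pi2N+O(\sqrt N).$$

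Hence $B\tau\sim N^2$, $\varepsilon\tau\sim\sigma_0^2N^2$ and $\log\tau\sim\log\gamma\sim\pi N/2$. Also $\tau\sim\sigma_0^2N^2\Psi(c)$. The last expression is continuous in $N$, so every large age is realized up to a factor $1+o(1)$.

For the chain, $\tau\sim N/(2\nu)$ and $\Psi(c)=2^N$. Hence $\varepsilon\tau\sim\sigma_0^2N^2/2$ and $\log\tau\sim N\log2$. This gives both values of $c_\star$.

*Step 3 ($D$ has no zero).* Since $D=S\,(1-2\varepsilon+2HV)$, it suffices to show that $HV\to0$ uniformly on the closed disc. Where $|1-z|\ge8\nu$, this follows from (C.2) and $|V|\le2$.

For $z=1$, use $S\bar T=1-T-|S|^2$ and $\int T\,dm=\int T^2dm=0$. Together with (C.3), they give

$$B\,V(1)=\int T\,(A-|S|^2)\,dm=O(\sqrt N\nu).$$

Now let $|1-z|\le8\nu$. If $|1-\zeta|\ge\sqrt N\nu$ and $N\ge256$, the segment from $\zeta$ to $z\zeta$ stays at distance at least $|1-\zeta|/2\ge8\nu$ from $1$. On this segment, (C.2) gives $|S'|=O(N\nu/|1-\zeta|^2)$. Integrating as in Step 1,

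$$B\,|V(z)-V(1)|\le9\int|S(z\zeta)-S(\zeta)|\,dm(\zeta)=O(\sqrt N\nu).$$

Thus $V(z)=O(N^{-1/2})$ in this region, which completes the proof. ∎

### C.3 The Nonlinear Dynamics

Fix $N$ and the rate from Lemma C.2. A power series acts on sequences by convolution, so that $(Tb)_t=\sum_kT_kb_{t-k}$. Put $\bar y=Tb$.

Call a noise sequence *$K$-regular* if, whenever $|t-s|\le K$,

$$|\langle\xi_t,v\rangle|\le1/K,\qquad \bigl|\langle\xi_t,\xi_s\rangle-\sigma_0^2\mathbf 1_{t=s}\bigr|\le1/K.$$

Time may range over $\mathbb Z$ or over a half-line $(-\infty,t_2]$. We write $o_K$ for quantities that vanish as $K\to\infty$, uniformly in time, dimension and the $K$-regular sequence.

**Lemma C.3 (Tracking the Linear Solution).** Let $K$ be large and $\|f\|_\infty$ small. For $K$-regular noise, the equation

$$x_t=f_t-\sum_{k\ge1}p_ka_{t-k},\qquad a_t\text{ given by (5.1)},$$

has a solution $x[f]$ with

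$$\sup_t\bigl(\|\gamma x_t-\bar y_t\|+|\gamma_t-\gamma|\bigr)\le o_K+O(\|f\|_\infty).$$

The vector $x[f]_t$ is a time-invariant measurable function of $(b_s)_{s<t}$ and $(f_s)_{s\le t}$. If $f_t\to0$ as $t\to\infty$, then $x[f]_t-x[0]_t\to0$.

*Proof.*

*Step 1 (reduction to a scalar sequence).* Put $y=\gamma x$ and $\gamma_t=\gamma(1+r_t)$. The equation is equivalent to

$$y=\gamma Sf+T(b-ry),\qquad \mathcal R_t:=(1+r_t)\|y_t\|^2-\langle b_t,y_t\rangle=0,$$

with $y_t\ne0$. For $\|r\|_\infty\le1/(2\sum_k|T_k|)$ and $\|f\|_\infty\le1$, a Neumann series solves the first equation for $y$. This makes $\mathcal R=\mathcal R(r,f)$ a smooth causal map on bounded sequences. Its first two derivatives are bounded independently of $K$ and $d$, because $\|b_t\|\le2+\sigma_0$.

*Step 2 (linearization).* Let $\chi_k=B^{-1}\sum_jT_jT_{j+k}$. Then $\chi_0=1$ and $\sum_kT_k\chi_kz^k=1-V(z)$. Regularity, summability of $T$ and (C.1) give, for each fixed $k\ge0$,

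$$\begin{aligned}
\langle v,\bar y_t\rangle&=1-\varepsilon+o_K,\\
\langle b_t,\bar y_{t-k}\rangle&=1-\varepsilon+o_K,\\
\langle\bar y_t,\bar y_{t-k}\rangle&=(1-\varepsilon)(1-\varepsilon+\varepsilon\chi_k)+o_K.
\end{aligned} \tag{C.4}$$

In particular, $\mathcal R(0,0)=o_K$. The derivative in $r$ at $(0,0)$ sends $r$ to the sequence

$$r_t\|\bar y_t\|^2-\sum_{k\ge1}T_k\,\langle2\bar y_t-b_t,\bar y_{t-k}\rangle\,r_{t-k}.$$

By (C.4) and dominated convergence, this operator is within $o_K$ in norm of convolution with

$$(1-\varepsilon)\bigl[1-(1-2\varepsilon)T-2\varepsilon(1-V)\bigr]=(1-\varepsilon)D.$$

*Step 3 (contraction).* By Lemma C.2, $1/D$ is analytic near the closed disc. It therefore defines a bounded causal convolution. Consider the map

$$r\longmapsto r-\bigl((1-\varepsilon)D\bigr)^{-1}\mathcal R(r,f).$$

Its value at $0$ has norm $o_K+O(\|f\|_\infty)$. Its derivative has norm $o_K+O(\|r\|_\infty+\|f\|_\infty)$. For large $K$ and small $f$, it is thus a $\frac12$-contraction of a fixed small ball. The fixed point satisfies the stated estimate, and $y_t\ne0$ by (C.4).

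The iterates started from $r=0$ are measurable, causal and time-invariant, and so is their limit. Since $T_0=0$, the vector $y_t$ does not depend on $b_t$.

Finally, suppose $f_t\to0$. Each iterate then differs from its counterpart for $f=0$ by a sequence tending to zero. Indeed, this property is preserved by summable convolutions, bounded products and uniform limits. The same therefore holds for the fixed point and for $y$. ∎

*Proof of Theorem 5.1.* Nonnegativity was proved in App. C.1, and the asymptotics in Lemma C.2.

*Step 1 (the equilibrium).* Cyclic noise is stationary, has conditional mean zero given its past, and is $K$-regular for $K\le d-2$. By Lemma C.3, $x[0]$ is stationary and predictable. Its inputs are exactly tangent by (5.1). Equation (C.4) gives

$$\sin^2\theta_t=\varepsilon+o_K,\qquad \mu_t=\bar y_t-v+o_K,\qquad a_t-\mu_t=-\xi_t+o_K.$$

It also gives $\|x_t\|/\mathbb E\langle x_t,v\rangle=(1-\varepsilon)^{-1/2}+o_K$. Thus $x[0]$ is a $2$-localized equilibrium for large $K$.

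Moreover, $\mathbb E\bar y_t=(1-\varepsilon)v$ and $\operatorname{Var}\bar y_t=\sigma_0^2B=\varepsilon(1-\varepsilon)$. Hence $\sigma,\sigma_\perp\to\sigma_0$, $\rho\to B$ and $\kappa\to\gamma$ as $K\to\infty$. Choosing $K$ large for each $N$ and applying Lemma C.2 proves (a).

*Step 2 (the warm-up).* Let the warm-up end at time $t_1$. Write $a_s$ for the inputs of the run, with $a_s=0$ for $s<0$, and $a_s^\circ$ for those of $x[0]$. During the warm-up the recursion is linear, and

$$\gamma x=\gamma S\bigl(\delta^tx_0\mathbf 1_{t\ge0}\bigr)+T\bigl(b_t\mathbf 1_{t\ge0}\bigr).$$

Consequently $a_s^\circ-a_s$ is bounded for $s<t_1$. On $t_1/2\le s<t_1$, its norm is at most $o_K$ plus a term that vanishes as $t_1\to\infty$.

Define $f_t=0$ for $t<t_1$, and

$$f_t=\delta^tx_0+\sum_{s<t_1}p_{t-s}\,(a_s^\circ-a_s)\qquad(t\ge t_1).$$

Then $f_t\to0$. Splitting the sum at $t_1/2$ shows that $\|f\|_\infty$ is arbitrarily small once $K$, and then $t_1$, are large.

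By causality, $x[f]=x[0]$ before $t_1$. By induction on $t$, the solution $x[f]$ equals the run from $t_1$ onward. Lemma C.3 now proves (b). With (C.4), it also gives $|\sin^2\theta_t-\varepsilon|\le\varepsilon^2$ for $t\ge t_1$. This step used only $K$-regularity of the noise.

*Step 3 (Gaussian noise).* Fix $K$ as in Step 2. Extend the noise to negative times by a fixed cyclic sequence, which does not affect the run. By Gaussian and chi-square concentration, each regularity condition fails with probability at most $2\exp(-3c_1d)$, for some $c_1=c_1(K,\sigma_0)>0$.

Each step adds $K+2$ conditions. For large $d$, a union bound shows that the noise is $K$-regular up to time $\exp(c_1d)$ with probability at least $1-\exp(-c_1d)$. Applying Step 2 on that half-line proves (c). ∎
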